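\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bstar}{\Theta^{\star}}
\newcommand{\bhat}{\widehat{\Theta}}
\newcommand{\G}{\widehat{\Gamma}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}

\title{A Short Proof of the Lasso Guarantee for\\ Subgaussian $\beta$-Mixing Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

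\begin{abstract}
Wong, Li and Tewari bounded the estimation and prediction errors of the lasso for stationary, geometrically $\beta$-mixing time series with subgaussian marginals. We give a short proof whose only external ingredient is Bernstein's inequality for independent variables. The restricted eigenvalue condition is obtained by writing a quadratic form as an exact average of bilinear forms over a finite set, so no net argument or convex hull lemma is needed. A crude $\ell_1$ bound on the error replaces the cone condition, and one block length then serves for the whole proof. We keep the original penalty and constants, and we remove two of the three sample size requirements and one of the three terms in the failure probability. The printed statement has two scaling slips. We correct them and show by example that both need correcting.
\end{abstract}

\tableofcontents

\section{Introduction}

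High-dimensional time series are often fitted by the lasso even when no linear model is believed to generate them. The target is then the best linear predictor, and the theory should rest only on tail and dependence conditions. Wong, Li and Tewari~\cite{WLT16} gave such a theory for subgaussian, geometrically $\beta$-mixing processes. Their main result is the corollary in Section~3.3 of that paper. For an $s$-sparse $p\times q$ target, $T$ observations and any $\xi\in(0,1)$, it bounds the $\ell_2$ error by a multiple of $\sqrt{s\log(pq)/T^{1-\xi}}$, once $T$ exceeds three thresholds. One of the thresholds is of order $s^2\log^2p$.

Their proof starts from a concentration inequality for sums of squares, obtained from odd blocks, even blocks and a remainder. Three applications of it, with polarization, give a deviation bound (DB). The restricted eigenvalue (RE) condition takes a second block length and two imported lemmas. The first~\cite[Lemma F.2]{BM15} uses nets to pass from one vector to all sparse vectors. The second~\cite[Lemma 12]{LW12} uses a convex hull inclusion to pass from sparse vectors to all vectors. A master theorem, based on the cone condition, combines RE and DB.

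This paper reaches the same guarantee with fewer steps, all of which are written out.

\subsection{Overview of the Paper}

There are three simplifications.
\begin{enumerate}
\item \emph{RE by averaging.} Every $v$ with $\|v\|_1=1$ is the mean of a random vector $U$ that lies in a fixed set of at most $(2p)^k$ points and has $\E\|U\|_2^2\le\|v\|_2^2+1/k$. If $V$ is an independent copy of $U$, then $v'Mv=\E[U'MV]$ for every matrix $M$. Bounds on finitely many bilinear forms therefore give RE directly. This identity replaces both imported lemmas.
\item \emph{No cone condition.} In each column, the $\ell_1$ norm of the error is at most four times that of the target. The penalty of~\cite{WLT16} grows with the norm of the target, and it is large enough for this crude bound to absorb the RE tolerance. The second block length and the threshold $s^2\log^2p$ disappear.
\item \emph{One concentration lemma.} We treat a finite family of products, take the union bound for independent blocks, and only then return to the dependent sample. There is no polarization and no separate remainder. The cost of dependence is not multiplied by the size of the family, which removes another threshold.
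\end{enumerate}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:main} states the results. Remarks~\ref{rem:compare} and~\ref{rem:slips} compare them with the printed statement, and Section~\ref{sec:ex} justifies the two corrections. The proofs are in the appendices.

\subsection{Related Work on the Lasso and Restricted Eigenvalues}

Basu and Michailidis~\cite{BM15} verified RE and DB for stable Gaussian processes in the framework of Loh and Wainwright~\cite{LW12}. The companion paper~\cite{WLT20} of~\cite{WLT16} treats subweibull tails. It keeps the discretization and the master theorem, and draws its concentration from~\cite{MPR11}. Another route to RE controls the sample covariance entrywise~\cite[Corollary 6.8]{BvdG11}; see~\cite{KC15,ASW23} for time series. That route is short, but it needs entrywise accuracy of order $1/s$. Its failure probability thus deteriorates with $s$, whereas the one in~\cite{WLT16} does not depend on $s$.

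The random vector $U$ is Maurey's~\cite{Pis81}. Rudelson and Zhou~\cite{RZ13}, Oliveira~\cite[Lemma 5.1]{Oli13}, and Lecu\'e and Mendelson~\cite{LM17} use Maurey's method to extend bounds beyond sparse vectors. Oliveira's transfer principle is the closest precedent for our RE proof. In these works, uniform control over the continuum of sparse vectors comes from a separate argument. Bellec~\cite[Lemma 3]{Bel19} reduces a convex functional to Maurey's finite set by Jensen's inequality, and random rounding is used in a similar spirit in~\cite{KL18}. Our quadratic form is indefinite, and the second copy $V$ is what allows the reduction. This is a small variation on those ideas.

Blocking goes back to Bernstein, and its total variation form is that of Yu~\cite{Yu94}; see~\cite{ZTPM23} for a recent use in regression. The crude $\ell_1$ bound is the one behind the usual slow rate for the lasso~\cite[Chapter 7]{Wai19}. Balancing an RE tolerance against an $\ell_1$ radius appears in~\cite[Theorem 1]{LW12}, where the radius is imposed as a side constraint.

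\section{Preliminaries}\label{sec:prelim}

\paragraph{The Lasso for Dependent Data.}
We observe $Z_t=(X_t,Y_t)\in\R^p\times\R^q$ for $t=1,\dots,T$, from a stationary process. Let $\bX$ and $\bY$ have rows $X_t'$ and $Y_t'$. The target and its lasso estimate with penalty $\lambda>0$ are
\[
\bstar=\operatorname*{argmin}_{\Theta\in\R^{p\times q}}\E\|Y_t-\Theta'X_t\|_2^2,
\qquad
\bhat\in\operatorname*{argmin}_{\Theta\in\R^{p\times q}}\ \frac1T\|\bY-\bX\Theta\|_F^2+\lambda\sum_{i,j}|\Theta_{ij}|.
\]
All results hold for every choice of the minimizer $\bhat$. Put
\[
\Delta=\bhat-\bstar,\qquad \bW=\bY-\bX\bstar,\qquad \G=\bX'\bX/T,\qquad \Sigma_X=\E[X_tX_t'],
\]
and $\alpha=\frac12\lambda_{\min}(\Sigma_X)$. We take $\alpha>0$, since the error bounds divide by it. The normal equations for $\bstar$ say that $\E[X_{ti}W_{tj}]=0$ for all $i,j$.

\paragraph{Notation.}
For a matrix, $\op{\cdot}$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the operator norm, the Frobenius norm and the largest absolute entry. A prime denotes transposition, and $e_1,\dots,e_p$ is the standard basis. The norms $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ are recalled in Appendix~\ref{app:norms}. As in~\cite{WLT16}, $C_B$ is the absolute constant in Bernstein's inequality (Appendix~\ref{app:bern}).

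\paragraph{The $\beta$-Mixing Coefficients.}
Let $d_{\mathrm{TV}}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. For random elements $U,V$ and lags $l\ge1$, set
\[
\beta(U,V)=d_{\mathrm{TV}}\big(P_{(U,V)},P_U\otimes P_V\big),
\qquad
\beta(l)=\sup_t\beta\big((Z_u)_{u\le t},(Z_u)_{u\ge t+l}\big).
\]
This agrees with the definition by partitions in~\cite{WLT16}. Indeed, the half-sum used there is the largest discrepancy between the two measures on unions of cells of a product partition, and such unions form an algebra generating the product $\sigma$-field. Replacing $U$ and $V$ by measurable functions of them cannot increase $\beta(U,V)$.

\section{Main Results}\label{sec:main}

We use the two customary conditions in the following form.

\begin{defn}[Lower Restricted Eigenvalue]
For an integer $k\ge1$, condition $\mathrm{RE}(k)$ holds if
\[
v'\G v\ \ge\ \alpha\|v\|_2^2-\frac{\alpha}{k}\|v\|_1^2\qquad\text{for all }v\in\R^p.
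\]
\end{defn}

\begin{defn}[Deviation Bound]
Condition $\mathrm{DB}(\lambda)$ holds if $\|\bX'\bW\|_\infty/T\le\lambda/4$.
\end{defn}

\subsection{Assumptions}

The following are in force throughout. They are the assumptions of~\cite{WLT16}, except that we do not need the observations to be centered.

\begin{assump}[Sparsity]
$\bstar$ has at most $s$ nonzero entries.
\end{assump}
\begin{assump}[Stationarity]
$(Z_t)$ is strictly stationary.
\end{assump}
\begin{assump}[Subgaussianity]
$\|X_t\|_{\psi_2}\le\sqrt{K_X}$ and $\|Y_t\|_{\psi_2}\le\sqrt{K_Y}$.
\end{assump}
\begin{assump}[$\beta$-Mixing]
For some $c_\beta>0$ and all $l\ge1$, $\beta(l)\le e^{-c_\beta l}$.
\end{assump}

Fix a real number $n\in[1,T]$, which acts as an effective sample size, and define
\[
K=\sqrt{K_Y}+\sqrt{K_X}\,\big(1+\op{\bstar}\big),\qquad \eta=2n\,e^{-c_\beta T/n}.
\]
Dependence enters only through the next lemma.

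\begin{lm}[Concentration for a Finite Family]\label{lm:conc}
Let $\mathcal F$ be a finite family of measurable functions with $\E f(Z_1)=0$ and $\|f(Z_1)\|_{\psi_1}\le L$. For every $x>0$,
\[
\PP\Big(\max_{f\in\mathcal F}\Big|\frac1T\sum_{t=1}^Tf(Z_t)\Big|>2Lx\Big)
\ \le\ 4|\mathcal F|\,e^{-C_Bn\min\{x,x^2\}}+\eta .
\]
\end{lm}

\subsection{High Probability Guarantees for the RE and DB Conditions}

\begin{pr}[RE]\label{pr:RE}
For every integer $k\ge1$, $\mathrm{RE}(k)$ fails with probability at most
\[
4(2p)^{2k}\exp\Big(-C_Bn\Big(\frac{\alpha}{8K_X}\Big)^2\Big)+\eta .
\]
\end{pr}

\begin{pr}[Deviation Bound]\label{pr:DB}
For every $x>0$, $\mathrm{DB}(4K^2x)$ fails with probability at most
$4pq\,e^{-C_Bn\min\{x,x^2\}}+\eta$.
\end{pr}

\subsection{Estimation and Prediction Errors}

The general guarantee holds at every sample size.

\begin{thm}[Error Bounds]\label{thm:main}
Let $\lambda=4K^2x$, where $x>0$ satisfies $C_Bn\min\{x,x^2\}\ge2\log(pq)$. With probability at least $1-20/(pq)-2\eta$,
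\begin{equation}\label{eq:bounds}
\|\Delta\|_F\le\frac{4\sqrt s\,\lambda}{\alpha},
\qquad
\frac1T\|\bX\Delta\|_F^2\le\frac{6s\lambda^2}{\alpha}.
\end{equation}
\end{thm}

The choice $n=T^{1-\xi}$ gives the result of Wong, Li and Tewari.

\begin{cor}[The Guarantee of \cite{WLT16}]\label{cor:WLT}
Let $\xi\in(0,1)$, suppose that
\begin{equation}\label{eq:size}
T^{1-\xi}\ge\frac{2\log(pq)}{C_B},
\end{equation}
and take the penalty
\[
\lambda=\lambda_T:=4\sqrt{\frac{2K^4}{C_B}}\sqrt{\frac{\log(pq)}{T^{1-\xi}}}.
\]
Then \eqref{eq:bounds} holds with probability at least
\[
1-15\exp\big(-\tfrac12\log(pq)\big)-6(T^{1-\xi}-1)\exp\big(-\tfrac12c_\beta T^\xi\big).
\]
\end{cor}

\begin{rem}[Comparison]\label{rem:compare}
The penalty and the estimation bound are exactly those of~\cite{WLT16}. The prediction constant there is $32$ instead of $6$, and the failure probability has a third term, of the form $5(T^{1/2}-1)\exp(-\tilde CT^{1/2})$. The sample size requirements there are
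\begin{equation}\label{eq:printed}
\begin{gathered}
T\ge\Big(\frac{\log p}{c}\Big)^2\max\Big\{\Big(\frac{1728\,sbK_X}{\lambda_{\min}(\Sigma_X)}\Big)^2,1\Big\},\\
T^{1-\xi}\ge\log(pq)\max\Big\{\frac{K^4}{2C_B},K^2\Big\},
\qquad
T^{\xi}\ge\frac{2\log(pq)}{c_\beta},
\end{gathered}
\end{equation}
with $b=\min\{\lambda_{\min}(\Sigma_X)/(54K_X),1\}$ and $c=\frac16\max\{c_\beta,\min\{C_B,2\}b^2\}$. We use neither the first nor the third. Condition~\eqref{eq:size} is the scale-free form of the second.
\end{rem}

\begin{rem}[Two Corrections]\label{rem:slips}
Two parts of the printed statement change their meaning when the data are rescaled.

(a) The second requirement in~\eqref{eq:printed} implies~\eqref{eq:size} whenever $K\ge\sqrt2$. This holds, for instance, if $X_t$ and $Y_t$ each have a coordinate of variance at least one, since then $K_X,K_Y\ge\frac12$. As $K\to0$ the requirement becomes empty and the printed statement fails (Example~\ref{ex:small}). The proof in~\cite{WLT16} itself uses~\eqref{eq:size} tacitly, when it keeps only the quadratic branch of Bernstein's exponent in the deviation bound. One can also keep~\eqref{eq:printed} for every $K$ and replace $K$ by $\max\{K,\sqrt2\}$ in $\lambda_T$. To see this, let $\epsilon^2=2\log(pq)/(C_BT^{1-\xi})$. Then~\eqref{eq:printed} gives $\epsilon\le2/K^2$, so Theorem~\ref{thm:main} applies with $x=\epsilon\max\{1,2/K^2\}\ge\max\{\epsilon,\epsilon^2\}$.

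(b) The prediction error is printed as $\|\Delta'\G\Delta\|_F^2$. The quantity bounded in the proof in~\cite{WLT16} is the one in~\eqref{eq:bounds}, namely $\|\bX\Delta\|_F^2/T=\operatorname{tr}(\Delta'\G\Delta)$. It dominates the unsquared norm $\|\Delta'\G\Delta\|_F$, because the matrix is positive semidefinite. With the square, the bound is false (Example~\ref{ex:square}).
\end{rem}

\begin{rem}
Although no hypothesis relates $T$ to $s$, Theorem~\ref{thm:main} does not promise recovery from too few samples. By~\eqref{eq:alpha} and~\eqref{eq:K} below, its estimation bound is at least $64\sqrt s\,x\op{\bstar}$. For $q=1$ it therefore improves on the zero estimator only when $n$ is at least of order $s\log p$.
\end{rem}

\section{Examples}\label{sec:ex}

The VAR and ARCH examples of~\cite{WLT16} use the main result only through its assumptions, so we do not repeat them. The two examples here show that neither part of Remark~\ref{rem:slips} can be left uncorrected. Both use independent observations, for which every $c_\beta>0$ is admissible.

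\begin{exmp}[Data on a Small Scale]\label{ex:small}
Let $p=q$, $T=1$ and $Z_t\sim N(0,\sigma^2I_{2p})$. Then $\bstar=0$, and we may take $s=0$ and $K_X=K_Y=\sigma^2$. For each $p$, all of~\eqref{eq:printed} holds when $\sigma$ is small and $c_\beta$ is large. The printed statement would give $\bhat=0$ with probability at least $1-15/p$. But $0$ minimizes the lasso objective only if
\[
2\|X_1\|_\infty\|Y_1\|_\infty\le\lambda_T=32\sigma^2\sqrt{\log(p)/C_B}.
\]
The left side is $(4+o_P(1))\sigma^2\log p$, so this event has probability tending to $0$ as $p\to\infty$.
\end{exmp}

\begin{exmp}[The Squared Prediction Error]\label{ex:square}
Let $q=1$, $s=p>1024$, $X_t\sim N(0,I_p)$ and $Y_t=\sum_iX_{ti}$. Then $\alpha=\frac12$, and we may take $K_X=1$ and $K_Y=p$. Let $T\to\infty$ with $p$ fixed, choosing $\xi$ so that $T^{1-\xi}=32K^4\log(p)/C_B$. Then $\lambda_T=1$, the requirements~\eqref{eq:printed} eventually hold, and the printed success probability tends to $1-15/\sqrt p>0$. Almost surely $\G\to I_p$, and each coordinate of $\bhat$ tends to $\frac12$, the minimizer of $(1-\theta)^2+|\theta|$. Hence $\|\Delta'\G\Delta\|_F^2\to p^2/16$, which exceeds $32s\lambda_T^2/\alpha=64p$.
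\end{exmp}

\appendix

\section{Subgaussian and Subexponential Norms}\label{app:norms}

As in~\cite{WLT16}, for a real random variable $U$,
\[
\|U\|_{\psi_2}=\sup_{r\ge1}r^{-1/2}\|U\|_{L^r},\qquad \|U\|_{\psi_1}=\sup_{r\ge1}r^{-1}\|U\|_{L^r},
\]
and for a random vector, $\|X\|_{\psi_2}=\sup_{\|v\|_2\le1}\|v'X\|_{\psi_2}$. From $\|UV\|_{L^r}\le\|U\|_{L^{2r}}\|V\|_{L^{2r}}$ and $|\E UV|\le\|UV\|_{L^r}$ we get
\begin{equation}\label{eq:prod}
\|UV\|_{\psi_1}\le2\|U\|_{\psi_2}\|V\|_{\psi_2},\qquad
\|UV-\E UV\|_{\psi_1}\le4\|U\|_{\psi_2}\|V\|_{\psi_2}.
\end{equation}
Taking $r=2$ in the definition gives
\begin{equation}\label{eq:alpha}
\alpha\le\tfrac12\E X_{t1}^2\le K_X .
\end{equation}
Each column of $\bstar$ has length at most $\op{\bstar}$, so
$\|W_{tj}\|_{\psi_2}\le\sqrt{K_W}:=\sqrt{K_Y}+\sqrt{K_X}\op{\bstar}$. Since $K=\sqrt{K_X}+\sqrt{K_W}$,
\begin{equation}\label{eq:K}
K^2\ \ge\ 4\sqrt{K_XK_W}\ \ge\ 4K_X\op{\bstar}.
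\end{equation}

\section{Proof of the Error Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $pq>20$. By Proposition~\ref{pr:DB}, $\mathrm{DB}(\lambda)$ fails with probability at most $4/(pq)+\eta$. Suppose that it holds, and put
\[
R=4\sqrt s\,\lambda/\alpha,\qquad \rho=\alpha\op{\bstar}/\lambda .
\]

The lasso objective is a sum over columns. Let $\theta$ and $\delta$ be corresponding columns of $\bstar$ and $\Delta$. Comparing the objective at $\theta+\delta$ and at $\theta$, and using $\mathrm{DB}(\lambda)$, gives
\[
0\le\delta'\G\delta\le\lambda\sum_{i=1}^p\Big(\tfrac12|\delta_i|+|\theta_i|-|\theta_i+\delta_i|\Big).
\]
The $i$th summand is at most $2|\theta_i|-\frac12|\delta_i|$, so $\|\delta\|_1\le4\|\theta\|_1\le4\sqrt{\|\theta\|_0}\,\op{\bstar}$, where $\|\theta\|_0$ counts nonzero entries. The summand is also at most $\frac32|\delta_i|\mathbf 1\{\theta_i\ne0\}$. Summing over the columns $\Delta_{:j}$, with Cauchy--Schwarz for the second bound, we obtain
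\begin{equation}\label{eq:two}
\sum_j\|\Delta_{:j}\|_1^2\le16s\op{\bstar}^2=\rho^2R^2,
\qquad
\frac1T\|\bX\Delta\|_F^2\le\tfrac32\lambda\sqrt s\,\|\Delta\|_F=\tfrac38\alpha R\|\Delta\|_F .
\end{equation}
As $\frac38\alpha R^2=6s\lambda^2/\alpha$, it remains to show $\|\Delta\|_F\le R$. If $\rho\le1$, this follows from the first bound in~\eqref{eq:two}.

If $\rho>1$, let $k=\lfloor3\rho^2\rfloor$, so that $k\ge3$ and $k\ge2\rho^2$. Under $\mathrm{RE}(k)$, summing over columns and using~\eqref{eq:two} gives
\[
\|\Delta\|_F^2\le\frac{1}{\alpha T}\|\bX\Delta\|_F^2+\frac1k\sum_j\|\Delta_{:j}\|_1^2\le\tfrac38R\|\Delta\|_F+\tfrac12R^2,
\]
which forces $\|\Delta\|_F\le R$. Finally, \eqref{eq:K} and $\lambda=4K^2x$ give $\alpha/(8K_X)\ge2\rho x$, whence
\[
C_Bn\Big(\frac{\alpha}{8K_X}\Big)^2\ge8\rho^2\log(pq)\ge\tfrac83k\log(pq).
\]
By Proposition~\ref{pr:RE}, $\mathrm{RE}(k)$ fails with probability at most
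\[
4\big(4(pq)^{-2/3}\big)^k+\eta\le\frac{256}{(pq)^2}+\eta\le\frac{16}{pq}+\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:WLT}]
We may assume $pq>225$. Apply Theorem~\ref{thm:main} with $n=T^{1-\xi}$ and $x=\sqrt{2\log(pq)/(C_Bn)}$. Here $x\le1$ by~\eqref{eq:size}, and $4K^2x=\lambda_T$. Since $C_B<1$ (Appendix~\ref{app:bern}), \eqref{eq:size} also gives $n\ge3$. Thus $20/(pq)\le15/\sqrt{pq}$ and $2\eta=4ne^{-c_\beta T^\xi}\le6(n-1)e^{-c_\beta T^\xi/2}$.
\end{proof}

\section{Proofs of the Concentration, RE and DB Results}

\begin{proof}[Proof of Lemma~\ref{lm:conc}]
Cut $\{1,\dots,T\}$ into consecutive blocks of length $a=\lfloor T/n\rfloor$, allowing the last one to be shorter. Let $B_1,\dots,B_m$ be the odd-numbered blocks and $V_j=(Z_t)_{t\in B_j}$. Successive odd blocks are separated by a lag of $a+1>T/n$, and $m-1<T/(2a)<n$. Splitting off one block at a time, the triangle inequality gives
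\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}\Big(P_{(V_1,\dots,V_m)},\bigotimes_{j=1}^mP_{V_j}\Big)
\le\sum_{j=2}^m\beta\big((V_1,\dots,V_{j-1}),V_j\big)\le n\beta(a+1)\le\eta/2 .
\end{equation}
The contribution of these blocks to $T^{-1}\sum_tf(Z_t)$ is
\[
S_f=\sum_{j=1}^mw_j\cdot\frac1{|B_j|}\sum_{t\in B_j}f(Z_t),\qquad w_j=\frac{|B_j|}{T}.
\]
Each block average is centered and has $\psi_1$ norm at most $L$. Also $\|w\|_\infty\le1/n$ and $\|w\|_1\le1$, so $\|w\|_2^2\le1/n$. Under the product law, Proposition~\ref{pr:bern} and a union bound show that the event $\{\max_f|S_f|>Lx\}$ has probability at most $2|\mathcal F|e^{-C_Bn\min\{x,x^2\}}$. By~\eqref{eq:tv}, its true probability is larger by at most $\eta/2$. The same holds for the even-numbered blocks, if there are any. Add the two bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:RE}]
Let $\mathcal N$ be the set of averages of $k$ vectors from $\{\pm e_1,\dots,\pm e_p\}$, with repetition allowed, so that $|\mathcal N|\le(2p)^k$. Apply Lemma~\ref{lm:conc} to the functions
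\[
\frac{(u'X_t)(w'X_t)-u'\Sigma_Xw}{\|u\|_2\|w\|_2},\qquad u,w\in\mathcal N\setminus\{0\},
\]
with $L=4K_X$, as~\eqref{eq:prod} permits, and $x=\alpha/(8K_X)$, which is less than $1$ by~\eqref{eq:alpha}. Outside an event of the stated probability,
\begin{equation}\label{eq:grid}
|u'(\G-\Sigma_X)w|\le\alpha\|u\|_2\|w\|_2\qquad\text{for all }u,w\in\mathcal N .
\end{equation}

Fix a sample satisfying~\eqref{eq:grid}. By homogeneity, it suffices to check $\mathrm{RE}(k)$ when $\|v\|_1=1$. Draw $k$ independent vectors, each equal to $\operatorname{sign}(v_i)e_i$ with probability $|v_i|$, and let $U\in\mathcal N$ be their average. Then $\E U=v$ and $\E\|U\|_2^2=\|v\|_2^2+(1-\|v\|_2^2)/k$. Let $V$ be an independent copy of $U$. Taking expectations over $U$ and $V$ only,
\[
v'(\Sigma_X-\G)v=\E\big[U'(\Sigma_X-\G)V\big]\le\alpha\,(\E\|U\|_2)^2\le\alpha\|v\|_2^2+\frac\alpha k .
\]
Since $v'\Sigma_Xv\ge2\alpha\|v\|_2^2$, this gives $\mathrm{RE}(k)$.
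\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:DB}]
The $pq$ products $X_{ti}W_{tj}$ are centered functions of $Z_t$. By~\eqref{eq:prod} and~\eqref{eq:K}, their $\psi_1$ norms are at most $2\sqrt{K_XK_W}\le K^2/2$. Apply Lemma~\ref{lm:conc} with $L=K^2/2$.
\end{proof}

\section{Bernstein's Inequality}\label{app:bern}

This is the one result that we quote~\cite[Proposition 5.16]{Ver10}. It also defines the constant $C_B$ that appears in the penalty.

\begin{pr}\label{pr:bern}
There is an absolute constant $C_B>0$ with the following property. If $U_1,\dots,U_m$ are independent and centered, with $\|U_j\|_{\psi_1}\le L$, then for all nonzero $w\in\R^m$ and all $x\ge0$,
\[
\PP\Big(\Big|\sum_{j=1}^mw_jU_j\Big|\ge Lx\Big)\le2\exp\Big(-C_B\min\Big\{\frac{x^2}{\|w\|_2^2},\frac{x}{\|w\|_\infty}\Big\}\Big).
\]
\end{pr}

Our results hold for any such constant. A single random sign, with $w=L=x=1$, shows that every such constant satisfies $C_B\le\log2<1$.

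\end{document}
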